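# Bipartite Stochastic Block Models in Which SVD and $k$-Means Lose a Tiny Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

Neumann (NeurIPS 2018) proved that tiny overlapping clusters in random bipartite graphs can be recovered exactly. His implementation, `pcv`, is simpler than the algorithm he analyzed: it computes a rank-$k$ SVD, runs $k$-means and takes a vote. It was conjectured to have the same guarantee. We disprove this by a polynomial margin. For every $0<b<1/4$ we construct models with four clusters and polynomially small edge probabilities which exceed the recovery condition by a factor $n^b/\log n$. With high probability `pcv` loses one right cluster almost entirely, even if $k$-means is solved optimally. For constant $k$ and constant-factor $k$-means run to convergence, we also prove an upper bound on the number of misclassified vertices, and our models attain it up to a constant factor.

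## 1 Introduction

A standard way to cluster a bipartite graph is to truncate the SVD of its biadjacency matrix and apply $k$-means to the rows. Proofs of exact recovery usually assume a gap between singular values or add a clean-up phase. Whether plain SVD suffices is a question that goes back to McSherry [9].

The question is especially relevant for the model of Neumann [11]. There the right clusters may be tiny, overlapping and nested, so no gap can be assumed. Neumann's theorem uses an algorithm of Mitra [10], which has a clean-up phase. His implementation omits this phase, and the simplified step is conjectured to keep Mitra's guarantee [11, Section 5]. We show that the conjecture is false, and we determine how much of the guarantee survives.

**Bipartite Stochastic Block Models.** The graph has a left side $U$ of size $m$ and a right side $V$ of size $n$. The left clusters $U_1,\dots,U_k$ partition $U$, and the right clusters $V_1,\dots,V_k$ are arbitrary subsets of $V$. Edges are independent. A vertex $u\in U_i$ is joined to $v$ with probability $p$ if $v\in V_i$ and with probability $q<p$ otherwise. Put
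$$\ell=\min_i|U_i|,\qquad \delta=\min_{i\ne j}|V_i\triangle V_j|,\qquad \sigma^2=\max\{p(1-p),q(1-q)\}.$$
We measure the signal-to-noise ratio by
$$R=\frac{(p-q)^2\,\ell\delta}{\sigma^2(m+n)}.$$
Theorem 1 of [11] asserts exact recovery of all clusters when $\sigma^2\ge \lg^6 n/n$, when $\ell\ge C_1\lg n/\mathrm{KL}(p\|q)$, and when
$$R>C_2\,k\,\frac{n+m\lg m}{m+n}.\tag{1}$$

**The `pcv` Algorithm.** Let $D$ be the biadjacency matrix and $A$ its rank-$k$ truncated SVD. The algorithm runs $k$-means on the rows of $A$ to obtain $\tilde U_1,\dots,\tilde U_k$. Then $\tilde V_i$ is the set of vertices with at least $\theta|\tilde U_i|$ neighbors in $\tilde U_i$, where $\theta=\log\frac{1-q}{1-p}\big/\log\frac{p(1-q)}{q(1-p)}$.

We call a partition *stable* if every row of $A$ is at least as close to the centroid of its own part as to any other centroid. We call it *$\alpha$-approximate* if its $k$-means cost is at most $\alpha$ times the optimum. Optimal partitions are stable, and so is the output of Lloyd's method run to convergence. Misclassified vertices are counted under the best matching of labels. "With high probability" (w.h.p.) means with probability $1-o(1)$.

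**Main Theoretical Results.** Our main result is the following counterexample.

**Theorem 1.** *Fix $\rho,\eta\in(0,1)$, $\alpha\ge1$ and $0<2b<a<1/2$. For all large $n$ there is a model with $k=4$, left clusters of equal size $\ell=\Theta(n)$, right clusters of size $O(n^{a+b})$, $p=n^{-a}$, $q=\rho p$ and $R=\Theta(n^b)$, in which the following hold w.h.p.*

1. *The ground-truth partition of $U$ is not stable.*
2. *Every stable $\alpha$-approximate partition misclassifies $\Theta(\ell/R^2)$ vertices.*
3. *For every such partition, $|\tilde V_j\cap V_1|\le\eta\,|\tilde V_j\cup V_1|$ for all $j$.*

These models satisfy all hypotheses of Neumann's theorem. Condition (1) asks only for $R\ge C\log n$, while $R$ can be almost $n^{1/4}$. By item 1, no initialization makes Lloyd's method converge to the truth. By item 3, the quality score of [11] (the average best Jaccard coefficient) is at most $(3+\eta)/4$ on the right side. Taking $a$ small gives right clusters of size $O(n^\varepsilon)$.

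The number of errors in item 2 is the worst possible.

**Theorem 2.** *There is a constant $C$ with the following property. Suppose $\sigma^2\ge\lg^6n/n$, $(p-q)^2\delta\ge Cp\log(m+n)$ and $R\ge C\alpha k$. Then with probability $1-O(1/(m+n))$, every stable $\alpha$-approximate partition misclassifies at most $C\alpha k\ell/R^2$ vertices. In particular, the left clusters are recovered exactly if also $R>\sqrt{C\alpha k\ell}$.*

For $p\le1/2$ and constant $\alpha$, these assumptions follow from Neumann's when $C_2$ is large. Hence, for $k=4$ and $R=n^b$ with $0<b<1/4$, the worst-case number of errors of `pcv` is $\Theta(\ell/R^2)$.

For constant $k$ and $\alpha$, the exact recovery condition in Theorem 2 is
$$\frac{(p-q)^2}{\sigma^2}\ge C'\,\frac{m+n}{\sqrt{\ell}\,\delta}.$$
Up to the logarithm, this is Neumann's condition with $\sqrt\ell$ in place of $\ell$. The square root is necessary in any general guarantee with failure probability $o(\ell^{-1/2})$.

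**Theorem 3.** *For all large $\ell$ there is a model with $k=3$, $m=4\ell$, $n=\ell^{12}$, $p=1$, $q=\ell^{-8}$ and $R=\Theta(\sqrt\ell)$ in which the ground-truth partition is unstable with probability $\Omega(\ell^{-1/2})$.*

**Scope.** Our lower bounds concern `pcv`, not arbitrary algorithms. They do not cover constant $p$ and $q$, the setting of the experiments in [11]. If one asks only for success probability $1-o(1)$, with $m,\ell=\Theta(n)$, we place the worst-case exact recovery threshold of `pcv` between $R=n^{1/4-o(1)}$ and $R=O(n^{1/2})$. We do not close this gap.

## 2 Related Work

**Plain Spectral Clustering.** After McSherry [9], the question of whether SVD alone suffices was taken up by Vu [12]. Positive answers are known for symmetric block models [1, 8], and our examples do not address that setting. Löffler, Zhang and Zhou [7] prove an exponential error rate for isotropic Gaussian mixtures without any singular value gap. Zhang and Zhou [14] obtain exponential rates for sub-Gaussian noise, either under a gap condition or with an adaptively chosen rank. Theorem 1 shows that for Bernoulli noise and rank $k$, no gap-free rate can be exponential in $R$.

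**Polynomial Error Bounds.** The best gap-free bound we know for SVD followed by $k$-means is $O(k\ell/R)$ errors; see [14, Proposition 3.1]. Awasthi and Sheffet [2], building on Kumar and Kannan [5], obtain a quadratic rate for an algorithm that recomputes its centers from the unprojected data. The proof of Theorem 2 is a short adaptation of such arguments. Our main contribution is the matching examples.

**Failures of the SVD.** Florescu and Perkins [4] show that singular vectors localize in very unbalanced bipartite graphs, in a regime where (1) fails. It is also known that unequal noise variances bias PCA [13]. Mitra [10] points out that a random Bernoulli sample need not be almost orthogonal to a short error vector. We show that the SVD can actually produce such a vector far above the recovery threshold. The mechanism is the textbook mixing of two weakly coupled eigenvectors with nearly equal eigenvalues.

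## 3 Bounding the Number of Errors

We first prove Theorem 2, since the counterexample uses it. Write $M=\mathbb E D$ and $E=D-M$. Let $\mu_i$ be the common row of $M$ on $U_i$, so that $\|\mu_i-\mu_j\|^2\ge\Delta^2:=(p-q)^2\delta$ for $i\neq j$. Unmarked matrix norms are operator norms.

The next lemma follows from [6, Theorem 4.9], applied with moments of order $\log^2N$, and Markov's inequality.

**Lemma 4** (Latała, van Handel and Youssef). *Let $Z$ have independent centered entries of absolute value at most $1$, and at most $N$ rows and columns in total. Let $s_1^2$ and $s_2^2$ be the largest row sum and column sum of the variances. With probability at least $1-N^{-2}$,*
$$\|Z\|\le(1+O(1/\log N))(s_1+s_2)+O(\log N).$$

*Proof of Theorem 2.* By Lemma 4, Bernstein's inequality and a union bound, with probability $1-O(1/(m+n))$ we have
$$\|E\|^2=O(\sigma^2(m+n))=O(\ell\Delta^2/R),\qquad |\langle E_u,\mu_i-\mu_j\rangle|\le\tfrac1{10}\|\mu_i-\mu_j\|^2\quad\text{for all }u,i,j.\tag{2}$$

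The matrix $A-M$ has rank at most $2k$ and norm at most $2\|E\|$, so $\|A-M\|_F^2\le8k\|E\|^2$. This bounds the optimal $k$-means cost. Replace each row of $A$ by its centroid in the given partition, and call the result $A'$. Then $\|A'-M\|_F^2\le32\alpha k\|E\|^2$.

Let $c_i$ be the centroid nearest to $\mu_i$, and put $z_i=c_i-\mu_i$. It follows that
$$\sum_i\|z_i\|^2\le32\alpha k\|E\|^2/\ell\le\Delta^2/100.\tag{3}$$
So $c_1,\dots,c_k$ are distinct, and we label the parts so that $\tilde U_i$ has centroid $c_i$.

The vector $D_u-A_u$ is orthogonal to the row space of $A$, which contains the centroids. Stability therefore gives $\|D_u-c_i\|\le\|D_u-c_j\|$ for $u\in\tilde U_i$. Equivalently,
$$2\langle E_u,c_j-c_i\rangle\le\|M_u-c_j\|^2-\|M_u-c_i\|^2\qquad(u\in\tilde U_i).\tag{4}$$

Suppose $u\in\tilde U_i\cap U_j$ with $j\ne i$. By (3), the right side of (4) is at most $-0.8\|\mu_i-\mu_j\|^2$. By (2), $\langle E_u,z_i-z_j\rangle\ge0.3\Delta^2$. Thus every misclassified vertex contributes $\Omega(\Delta^4)$ to $\sum_i\|Ez_i\|^2$. This sum is at most $32\alpha k\|E\|^4/\ell$, so there are $O(\alpha k\ell/R^2)$ such vertices. $\square$

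## 4 Losing a Tiny Cluster

### 4.1 The Construction

Let $\nu,\gamma\in(0,1)$ be small constants with $1/\nu$ an integer. We fix them at the end of the proof. In this section, the constants in $O,\Omega,\Theta$ depend only on $\rho$ and $\alpha$, and $o(\cdot)$ refers to $n\to\infty$. Error terms for vectors and matrices are in norm.

Set $\ell=n/\nu$, $m=4\ell$ and $r=n^b$. Choose disjoint sets $B_1,B_2,H,T\subseteq V$ with
$$|B_1|=|B_2|=\lceil r/p\rceil,\qquad |H|=h=\lceil\gamma^2/(pr^2)\rceil,\qquad |T|=t.$$
The size $t=O(1/p)$ is chosen in Lemma 6. The right clusters are
$$V_1=H,\qquad V_2=H\cup B_1,\qquad V_3=H\cup B_2,\qquad V_4=B_1\cup B_2\cup T.$$
Then $\delta=|B_1|$, $R=\Theta(r)$, and $\|\mu_i-\mu_j\|^2=\Theta(pr)$ for $i\ne j$. We write $\epsilon=ph=(1+o(1))\gamma^2/r^2$.

**Intuition.** Three strong singular directions separate the four clusters, and two candidates compete for the fourth place. One is a weak signal created by $T$. The other is noise: the vertices of $H$ lie in three right clusters, so their columns have the largest variance. We choose $t$ so that the candidates tie. The fourth singular vector then mixes them, and the projected centers of $U_1$ and $U_2$ disagree on $H$, where the true centers agree. The disagreement is so large that one edge into $H$ typically expels a vertex from $\tilde U_1$. These are exactly the vertices whose votes are needed to find $V_1$.

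**Notation.** Write $D/\sqrt{p\ell}=[X\;\,Y]$, where $Y$ consists of the columns in $H$. The matrices $X$ and $Y$ are independent. Let $e_i=\mathbf 1_{U_i}/\sqrt\ell$, let $\Pi$ be the projection onto their span, and put
$$w=\tfrac12(-e_1+e_2+e_3-e_4),\qquad \kappa=3+\rho,\qquad g=(1-\rho)/4.$$
Each column of $Y$ has mean $\bar y=\sqrt p\,(e_1+e_2+e_3+\rho e_4)$. Its covariance $\Sigma$ is diagonal, with $\|\Sigma\|\le1/\ell$ and $\operatorname{tr}\Sigma=\kappa+o(1)$.

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $XX^\top$, with orthonormal eigenvectors $\psi_i$. Abbreviate $\lambda=\lambda_4$ and $\psi=\psi_4$. Define
$$S_s=\sum_{i\ne4}\frac{\psi_i\psi_i^\top}{\lambda+s-\lambda_i},\qquad S=S_0,\qquad f_1=\operatorname{tr}(\Sigma S),\qquad f_2=\operatorname{tr}(\Sigma S^2).$$
The tie described above corresponds to $f_1=1$.

### 4.2 Choosing the Size of $T$

Let $t_0=\lceil p^{-1/2}\rceil$ and $t_1=\lceil C_0/p\rceil$, where $C_0=C_0(\rho)$ is large.

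**Lemma 5.** *For small $\nu$, the following hold w.h.p., with the probability bound uniform in $t\in[t_0,t_1]$.*

*(a) $\lambda_3=\Omega(r)$, $\lambda=O(1)$ and $\lambda_5\le\kappa-3g$.*

*(b) If $t=t_0$ then $\lambda\le\kappa-2g$. If $t=t_1$ then $\lambda\ge\kappa+2g$.*

*(c) Suppose $\lambda\ge\kappa-2g$. Then $\|S_s\|=O(1)$ for $s\in[0,5]$, $f_1=\kappa/\lambda+O(\nu)$, and $f_2=\kappa/\lambda^2+O(\nu)=\Theta(1)$. Moreover, for a suitable sign of $\psi$, we have $\Pi\psi=\beta w+o(1)$ with $\beta=\Theta(1)$ positive.*

*Proof.* Write $X=M_0+M_T+X^\circ$, where $X^\circ$ is centered and
$$M_0=\sqrt p\,\Big[\rho\sum_ie_i\mathbf 1^\top+(1-\rho)(e_2+e_4)\mathbf 1_{B_1}^\top+(1-\rho)(e_3+e_4)\mathbf 1_{B_2}^\top\Big],\qquad M_T=\sqrt p\,(1-\rho)e_4\mathbf 1_T^\top.$$
A vertex outside $H$ lies in at most two right clusters. So the variances of $X^\circ$ have column sums at most $2+2\rho=\kappa-4g$ and row sums at most $\nu$. For small $\nu$, Lemma 4 gives $\|X^\circ\|^2\le\kappa-3g$.

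The matrix $M_0/\sqrt p$ has three distinct columns. They are fixed, linearly independent combinations of the $e_i$, they are orthogonal to $w$, and each occurs at least $r/p$ times. Hence $M_0$ has rank three, and its nonzero singular values are $\Omega(\sqrt r)$. Also $\|M_T\|\le\sqrt{pt}$, which is $O(1)$ in general and $o(1)$ at $t_0$. Weyl's inequality gives (a) and the first half of (b).

At $t=t_1$, the matrix $M_0+M_T$ has four linearly independent columns, each occurring at least $C_0/p$ times. Its fourth singular value is thus at least $c(\rho)\sqrt{C_0}$. This gives the second half of (b).

For (c), the bound on $S_s$ follows from (a). The matrices $S-I/\lambda$ and $S^2-I/\lambda^2$ vanish on the orthogonal complement of the range of $X$. They have rank at most $n$ and norm $O(1)$, so their traces against $\Sigma$ are $O(n/\ell)=O(\nu)$.

Finally, $\sqrt\lambda\,\psi=X\phi$ for a unit vector $\phi$, and $(I-\Pi)\mathbb EX=0$. Therefore
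$$\|(I-\Pi)\psi\|^2\le\|X^\circ\|^2/\lambda\le1-\Omega(1).$$
On the other hand, $\|M_0^\top\psi\|\le\sqrt\lambda+\|M_T\|+\|X^\circ\|=O(1)$. So the part of $\Pi\psi$ orthogonal to $w$ has norm $O(r^{-1/2})$. $\square$

We need $f_1=1$ to high precision. We obtain this from concentration and a discrete intermediate value argument.

**Lemma 6.** *For small $\nu$ there is a deterministic $t\in[t_0,t_1]$ such that w.h.p. $\lambda\ge\kappa-2g$ and $f_1=1+o(\sqrt\epsilon)$.*

*Proof.* Let $\omega=n^{-c}$ with $b<c<a/2$. Then $\omega=o(\sqrt\epsilon)$ and $c<1/4$. We write $X_t$ to show the dependence on $t$.

*Step 1: $\lambda$ is concentrated.* By Talagrand's inequality [3], a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$. The sum of the $j$ largest singular values is convex and $\sqrt j$-Lipschitz. Apply this with $j=3$ and $j=4$, and note that $\sqrt{\log n/(p\ell)}=o(\omega)$. We obtain deterministic numbers $\bar\lambda_t$ with $|\lambda-\bar\lambda_t|\le\omega$ w.h.p.

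*Step 2: $\bar\lambda_t$ moves in small steps.* Let $\phi_1,\dots,\phi_4$ be the top right singular vectors of $X$. Put $L_v=\sum_{i\le4}\phi_i(v)^2$, so that $\sum_vL_v=4$. For $y$ in the span of $\psi_1,\dots,\psi_4$ we have $(X^\top y)_v^2\le L_v\|X^\top y\|^2$. By the min-max principle, deleting column $v$ leaves a fourth eigenvalue in $[(1-L_v)\lambda,\lambda]$.

Delete from $X_{t+1}$ a uniformly random column of $T$. Delete from $X_t$ a uniformly random column that lies in no right cluster. The two results have the same law, up to the order of the columns. In both cases $\mathbb EL_v\le4/t_0=o(\omega)$. So the fourth eigenvalue of the reduced matrix is w.h.p. within $O(\omega)$ of both $\bar\lambda_t$ and $\bar\lambda_{t+1}$. Hence $|\bar\lambda_{t+1}-\bar\lambda_t|=O(\omega)$.

By Lemma 5(b), there is now an interval $[t_-,t_+]$ on which $|\bar\lambda_t-\kappa|\le g+o(1)$, with $\bar\lambda_{t_\pm}=\kappa\pm g+o(1)$. Lemma 5(c) applies w.h.p. to each $t$ in this interval.

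*Step 3: $f_1$ is concentrated and moves in small steps.* Fix $t\in[t_-,t_+]$, put $\zeta=n^{-1/4}$, and define
$$\varphi(X)=\operatorname{Re}\operatorname{tr}\big(\Sigma\,(\bar\lambda_t+\mathrm i\zeta-XX^\top)^{-1}\big).$$
Expand the trace in the basis $\psi_i$. The fourth term is at most $1/(\ell\zeta)=o(\omega)$ in absolute value. W.h.p., every other denominator is bounded away from zero and within $O(\omega)$ of $\lambda-\lambda_i$. Thus w.h.p. $\varphi(X_t)=f_1(X_t)+O(\omega)$. By Step 2, the same function satisfies $\varphi(X_{t+1})=f_1(X_{t+1})+O(\omega)$ w.h.p. if $t<t_+$.

Replacing one column of $X$ changes the resolvent by a matrix of rank at most two and norm at most $2/\zeta$. So it changes $\varphi$ by at most $4/(\ell\zeta)$. By the bounded differences inequality [3], w.h.p.
$$|\varphi(X_t)-\bar f_t|=O(n^{-1/4}\sqrt{\log n})=o(\omega),\qquad\text{where }\bar f_t=\mathbb E\varphi(X_t).$$
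Hence $f_1(X_t)=\bar f_t+O(\omega)$ w.h.p. We can couple $X_t$ and $X_{t+1}$ so that they differ in one column. This gives $|\bar f_{t+1}-\bar f_t|=O(\omega)$.

For small $\nu$, Lemma 5(c) gives $\bar f_{t_-}>1>\bar f_{t_+}$. So some $t$ in the interval has $\bar f_t=1+O(\omega)$. $\square$

We fix this $t$ from now on.

### 4.3 Proposition and Analysis

We condition on an $X$ satisfying Lemmas 5 and 6, and add the columns of $H$. Let $\hat{\mathbf 1}=\mathbf 1/\sqrt h\in\mathbb R^h$.

**Lemma 7.** *Let $F$ be a symmetric matrix and $y$ a vector, both determined by $X$ and of norm $O(1)$. Then w.h.p.*
$$Y^\top FY=\operatorname{tr}(\Sigma F)\,I+o(\sqrt\epsilon),\qquad Y^\top y=\langle\bar y,y\rangle\mathbf 1+o(\sqrt\epsilon).$$
*In particular, $\|Y\|^2=\kappa+o(1)$ and $\|Y^\top y\|=O(\sqrt\epsilon)$.*

*Proof.* Write $Y=\bar y\mathbf 1^\top+Z$. The matrix $Z^\top FZ$ has mean $\operatorname{tr}(\Sigma F)I$. Its off-diagonal entries have variance $\operatorname{tr}(F\Sigma F\Sigma)=O(1/\ell)$. Since $\mathbb EZ_{uv}^4\le1/(p\ell^2)$, its diagonal entries have variance $O(1/(p\ell))$. The entries of $\mathbf 1\bar y^\top FZ$ are centered and have variance $O(p/\ell)$.

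Together, these random errors have expected squared Frobenius norm
$$O\Big(\frac{h^2}{\ell}+\frac h{p\ell}\Big)=O\Big(\frac{\epsilon}{p^2\ell}\Big)=o(\epsilon),$$
where we used $a<1/2$. The remaining term $(\bar y^\top F\bar y)\mathbf 1\mathbf 1^\top$ has norm $O(\epsilon)$. Also $\mathbb E\|Z^\top y\|^2=O(h/\ell)=o(\epsilon)$. Markov's inequality finishes the proof. $\square$

Let $P$ be the projection onto the top four left singular vectors of $D$, so that $A=PD$. By Lemma 7, $Y^\top(e_2-e_1)=o(1)$: the columns of $H$ do not distinguish $U_1$ from $U_2$. After projection they appear to do so.

**Proposition 8.** *W.h.p., $Y^\top P(e_2-e_1)=\beta'\hat{\mathbf 1}+o(1)$ with $\beta'=\Theta(1)$ positive.*

*Proof.* Let $G=XX^\top+YY^\top$. Its top three eigenvalues are $\Omega(r)$. If $\xi_i$ is a corresponding unit eigenvector, then, as in Lemma 5,
$$\|(I-\Pi)\xi_i\|\le\|E\|/\sqrt{p\ell\,\lambda_i(G)}=o(1).$$
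Lemma 7 gives $\|Y^\top\Pi\|=o(1)$. Hence $Y^\top\xi_i=o(1)$ for $i\le3$, and only the fourth eigenvector matters.

Put $\chi=Y^\top\psi$. By Lemma 5(c), $\langle\bar y,\psi\rangle=\sqrt p\,(\beta(1-\rho)/2+o(1))$. Lemma 7 then gives
$$\|\chi\|=\Theta(\sqrt\epsilon),\qquad \chi/\|\chi\|=\hat{\mathbf 1}+o(1).$$

The matrix $XX^\top$ has no eigenvalue in $(\lambda,\lambda+5]$. For $s\in(0,5]$ define
$$\Phi(s)=Y^\top(\lambda+s-XX^\top)^{-1}Y=Y^\top S_sY+\chi\chi^\top/s.$$
The eigenvectors of $G$ with eigenvalue $\lambda+s$ are exactly the vectors
$$\xi=(\lambda+s-XX^\top)^{-1}Yx=\frac{\langle\chi,x\rangle}{s}\,\psi+S_sYx\quad\text{with }\Phi(s)x=x\ne0,\tag{5}$$
and they satisfy $Y^\top\xi=x$.

We have $S_s=S-sS^2+O(s^2)$. Apply Lemma 7 to $S$ and $S^2$, and use Lemma 6. Uniformly for $s=\Theta(\sqrt\epsilon)$, this gives
$$\Phi(s)=(1-f_2s)I+\chi\chi^\top/s+o(\sqrt\epsilon).\tag{6}$$
The derivative of $\Phi$ is negative definite, so its top eigenvalue is continuous and strictly decreasing on $(0,5]$. By (6), it equals $1$ at a point
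$$s^*=(1+o(1))\|\chi\|/\sqrt{f_2}.$$
Thus $\lambda+s^*$ is the largest eigenvalue of $G$ in $(\lambda,\lambda+5]$. Since $\lambda_4(G)\le\lambda+\|Y\|^2\le\lambda+5<\lambda_3(G)$, it is the fourth eigenvalue of $G$.

By (6), all other eigenvalues of $\Phi(s^*)$ are $1-\Theta(\sqrt\epsilon)$. This gap dominates the error term. So $\lambda_4(G)$ is simple, and the unit solution of $\Phi(s^*)x=x$ is $x=\hat{\mathbf 1}+o(1)$, up to sign. Equation (5) becomes
$$\xi=\sqrt{f_2}\,\psi+SYx+o(1).$$
The two main terms are orthogonal and $\|SYx\|^2=f_2+o(1)$, so $\|\xi\|^2=2f_2+o(1)$. Lemma 7 with $y=S(e_2-e_1)$ gives $\langle SYx,e_2-e_1\rangle=o(1)$. Also $\langle\psi,e_2-e_1\rangle=\beta+o(1)$. Altogether,
$$Y^\top P(e_2-e_1)=\frac{\langle\xi,e_2-e_1\rangle}{\|\xi\|^2}\,x+o(1)=\frac{\beta}{2\sqrt{f_2}}\,\hat{\mathbf 1}+o(1).\qquad\square$$

*Proof of Theorem 1.* Let $d_H(u)$ be the number of neighbors of $u$ in $H$, and let $W=\{u:d_H(u)\ge1\}$. By Chernoff bounds, w.h.p. $|W|=o(n)$ and $|W\cap U_1|=(1+o(1))\epsilon\ell$.

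Let $E'$ be the submatrix of $E$ with rows $W$ and columns $V\setminus H$. Since $W$ is independent of $X$, Lemma 4 gives w.h.p.
$$\|E'\|=O(\sqrt{pn})=O(\sqrt{\nu p\ell}).\tag{7}$$
We assume these events, the event (2), and the conclusion of Proposition 8.

Consider any stable partition whose parts and centroids satisfy
$$|\tilde U_i\triangle U_i|=o(\ell),\qquad\|c_i-\mu_i\|=O(\sqrt p)\qquad(i=1,\dots,4).\tag{8}$$
By Theorem 2 and (3), every stable $\alpha$-approximate partition satisfies (8). The ground truth also satisfies (8), since its centroids have $\|c_i-\mu_i\|\le\|A-M\|/\sqrt\ell$.

*The centroids disagree on $H$.* Put $z=(c_2-c_1)-(\mu_2-\mu_1)$, so that $\|z\|=O(\sqrt p)$. We have $c_i=D^\top P\mathbf 1_{\tilde U_i}/|\tilde U_i|$ and $\sqrt\ell\,\mathbf 1_{\tilde U_i}/|\tilde U_i|=e_i+o(1)$. Since $\mu_1$ and $\mu_2$ agree on $H$, Proposition 8 shows that the restriction of $z$ to $H$ is
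$$z_H=\beta'\sqrt p\,\hat{\mathbf 1}+o(\sqrt p).$$

*Few edges join $\tilde U_1$ to $H$.* For $u\in W$, define $\pi_u$ by
$$\langle E_u,z\rangle=\beta'\frac{p}{\sqrt\epsilon}\,d_H(u)+\pi_u.$$
Let $D_H$ and $M_H$ denote the columns of $D$ and $M$ in $H$. On the rows $W$ we have
$$\pi=D_H(z_H-\beta'\sqrt p\,\hat{\mathbf 1})-M_Hz_H+E'z_{V\setminus H}.$$
Here $\|D_H\|=O(\sqrt{p\ell})$ and $\|M_H\|=O(\sqrt{\epsilon p\ell})$. Together with (7), this gives $\|\pi\|^2=O(\nu p^2\ell)$.

If $u\in\tilde U_1$, then (4) with $j=2$ and (2) imply $\langle E_u,z\rangle\le C'pr$, where $C'$ depends only on $\rho$ and $\alpha$. Recall that $p/\sqrt\epsilon=(1+o(1))pr/\gamma$. We fix $\gamma$ so small that $C'pr\le\beta'p/(2\sqrt\epsilon)$. Then every $u\in W\cap\tilde U_1$ has $|\pi_u|\ge\beta'p\,d_H(u)/(2\sqrt\epsilon)$. Summing squares yields
$$\sum_{u\in\tilde U_1}d_H(u)\le\sum_{u\in\tilde U_1}d_H(u)^2=O(\nu\epsilon\ell).\tag{9}$$

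*Items 1 and 2.* For small $\nu$, (9) shows that at least $\epsilon\ell/2=\Omega(\ell/R^2)$ vertices of $W\cap U_1$ lie outside $\tilde U_1$. In particular, the ground truth cannot be stable. The upper bound in item 2 is Theorem 2.

*Item 3.* We have $\theta=(1+o(1))\,p(1-\rho)/\ln(1/\rho)$, so both $\theta$ and $p-\theta$ are $\Theta(p)$. Each vertex of $\tilde V_1$ has $\Omega(p\ell)$ neighbors in $\tilde U_1$. By (9), $|\tilde V_1\cap H|=O(\nu h)$. We fix $\nu$ so small that this is at most $\eta h$.

For $j\ge2$, the average of the rows $D_u$ over $\tilde U_j$ is within $\|E\|/|\tilde U_j|^{1/2}+o(\sqrt{pr})=o(\sqrt{pr})$ of $\mu_j$. Each vertex of $V_j\setminus\tilde V_j$ contributes $\Omega(p^2)$ to the squared distance, so there are $o(r/p)$ of them. Hence $|\tilde V_j|\ge(1-o(1))r/p$, and $|\tilde V_j\cap V_1|\le h=o(|\tilde V_j|)$. $\square$

## 5 Showing That the Square Root Is Necessary

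We now prove Theorem 3. This time the weak signal ties with a single left vertex of large degree. Such a tie is rare, but it misplaces that vertex even when $R=\Theta(\sqrt\ell)$.

**The Construction.** Let $|U_1|=2\ell$ and $|U_2|=|U_3|=\ell$. Put $d=nq=\ell^4$ and $L=\sqrt{2d\ln\ell}$. Choose disjoint sets $B_1,B_2,T^*\subseteq V$ with
$$|B_1|=|B_2|=s=\lceil\gamma d/\sqrt\ell\,\rceil,\qquad |T^*|=t^*=\lceil C_0L/\ell\rceil,$$
where $\gamma$ is a small constant and $C_0$ a large one. For $t\le t^*$, let $T$ consist of the first $t$ vertices of $T^*$. Set
$$V_1=B_1,\qquad V_2=B_2,\qquad V_3=B_1\cup B_2\cup T.$$
Then $R=(1+o(1))\gamma\sqrt\ell$. In this section, implicit constants do not depend on $\gamma$.

*Proof of Theorem 3.* Generate the graph as the union of the bicliques $U_i\times V_i$ and a noise graph with edge probability $q$. The noise graph does not depend on $t$. Let $d_u$ be the degree of $u\in U$ in it. With probability $1/2-o(1)$, all of the following hold.

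1. No right vertex has two noise edges, and no vertex of $B_1\cup B_2\cup T^*$ has one.
2. The largest $d_u$ is attained at some $u^*\in U_1$ and equals $d+(1+o(1))L$. The smallest is $d-(1+o(1))L$.
3. Every $u\ne u^*$ has $d_u\le d_{u^*}-L\ell^{-0.05}$, and at most $\ell^{0.8}$ vertices have $d_u\ge d+L/2$.

Indeed, item 1 fails with probability $O(\ell^{-2})$. By the Berry–Esseen theorem, the distribution function of a standardized degree is within $O(\ell^{-2})$ of the Gaussian one. Under the quantile coupling, w.h.p. all standardized degrees are therefore within $\ell^{-1/2}$ of independent standard Gaussians. For these, the extremes are $\pm(1+o(1))\sqrt{2\ln\ell}$, the top gap is of order $1/\sqrt{\ln\ell}$ in probability, and the expected number above half the maximal level is $\ell^{3/4+o(1)}$. By symmetry, the maximizer lies in $U_1$ with probability $1/2$.

Fix such a noise graph. By item 1,
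$$G=DD^\top=\operatorname{diag}(d_u)+K,\qquad K_{uu'}=|V_i\cap V_j|\quad(u\in U_i,\ u'\in U_j).$$

*An explicit eigenvector.* Let $\lambda$ range over $J=[d_{u^*}+L/\sqrt\ell,\ d_{u^*}+2L/\sqrt\ell]$. All but $\ell^{0.8}$ vertices have $\lambda-d_u\in[L/3,3L]$. Using item 3 for the others, we get
$$g_i(\lambda):=\sum_{u\in U_i}\frac1{\lambda-d_u}=\Theta(\ell/L),\qquad\sum_{u\in U_i}\frac1{(\lambda-d_u)^2}=\Theta(\ell/L^2).$$
Put $a_i=1/(g_i-1/s)$ for $i=1,2$ and $a_3=-1/g_3$. Since $1/s=o(\ell/L)$, each $|a_i|$ is $\Theta(L/\ell)$.

Define $\xi_u=a_i/(\lambda-d_u)$ for $u\in U_i$. The sums of $\xi$ over $U_1,U_2,U_3$ are $1+a_1/s$, $1+a_2/s$ and $-1$. Consequently $K\xi$ takes the values $a_1$, $a_2$ and $a_1+a_2-t$ on the three clusters. Thus $G\xi=\lambda\xi$ exactly when
$$t=\tau(\lambda):=a_1+a_2-a_3.$$

*Choosing $t$.* Differentiation gives $\tau'(\lambda)=\|\xi\|^2=\Theta(1/\ell)$. Hence $\tau(J)$ is an interval of length $\Theta(L/\ell^{3/2})$, which tends to infinity. It lies in $[0,t^*]$ if $C_0$ is large. So an $\Omega(\ell^{-1/2})$ fraction of the integers in $[0,t^*]$ belong to $\tau(J)$. Averaging over the noise graph, we find a deterministic $t$ such that, with probability $\Omega(\ell^{-1/2})$, items 1–3 hold and $t=\tau(\lambda)$ for some $\lambda\in J$. Assume this event.

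*The vertex $u^*$ is misplaced.* Since $K$ has rank at most three, $\lambda_4(G)\le d_{u^*}<\lambda$. The two largest eigenvalues of $K$, and hence of $G$, are $\Theta(\ell s)$, which is much larger than $\lambda$. So $\lambda$ is the third eigenvalue of $G$.

Let $\xi^{(j)}$ be the unit eigenvectors of $G$. In the basis of right singular vectors, $A_u$ has coordinates $\sqrt{\lambda_j(G)}\,\xi^{(j)}_u$ for $j=1,2,3$. For $j\le2$,
$$|\xi^{(j)}_u|=\frac{|(K\xi^{(j)})_u|}{\lambda_j(G)-d_u}=O(\ell^{-1/2}).$$
So the first two coordinates of all rows and all centroids are $O(\sqrt s)$.

The third coordinate is $\Gamma\xi_u$, where $\Gamma^2=\lambda/\|\xi\|^2=\Theta(d\ell)$. Its average is $(1+o(1))\Gamma/(2\ell)$ on $U_1$ and $(1+o(1))\Gamma/\ell$ on $U_2$. At $u^*$ it is positive and of order $\Gamma/\sqrt\ell$. For the ground-truth centroids we conclude that
$$\|A_{u^*}-c_1\|^2-\|A_{u^*}-c_2\|^2\ge\Omega(\Gamma^2\ell^{-3/2})-O(s)=\big(\Omega(1)-O(\gamma)\big)\frac d{\sqrt\ell}.$$
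This is positive for small $\gamma$. Since $u^*\in U_1$, the ground truth is not stable. $\square$
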